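\documentclass{article}

\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Robl}{\mathcal{R}^{\mathrm{obl}}}
\newcommand{\Rad}{\mathcal{R}^{\mathrm{ad}}}

\title{The Minimax Switching Regret of Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of tracking the best of $K$ arms over $T$ rounds of bandit feedback, when the benchmark may switch arms a known number $B\ge1$ of times. Since the work of \citet{ACFS02}, the upper and lower bounds on the regret have differed by the square root of a logarithm. We determine the minimax regret up to absolute constants and find that it depends on the adversary. First, we give an efficient algorithm with regret $O(\sqrt{BKT})$ against an oblivious adversary, which matches the known lower bound. The algorithm keeps weights on duplicates of the arms and uses random walks to decide which duplicates to create. We then show that against an adaptive adversary the minimax regret is $\Theta(\sqrt{BKT\ln(eT/(BK))})$ whenever $BK\le T$. In particular, with two arms and one switch, the rates for the two adversaries are $\sqrt T$ and $\sqrt{T\ln T}$.
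\end{abstract}

\section{Introduction}
A system that selects advertisements, news stories or network routes sees the outcome only of the option it selects. The best option changes over time, so the system has to keep revisiting options that have performed poorly. The switching regret of the multi-armed bandit problem measures the cost of doing so.

Building on the full-information work of \citet{HW98}, \citet{ACFS02} showed that a learner can compete with every sequence of arms that has $B$ switches, with regret $O(\sqrt{BKT\ln(KT)})$. Their lower bound for a fixed arm yields $\Omega(\sqrt{BKT})$. For a fixed arm, the corresponding logarithmic gap was closed by \citet{AB10}, but their bound for switching benchmarks still contains a logarithm. The same pair of bounds appears in later work \citep{ZLDW19}. Switching bounds without logarithms are known in online convex optimization with full information \citep{PHMH24}. With bandit feedback, to our knowledge, the order of the regret was undetermined even for $K=2$ and $B=1$.

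\citet{GMR22} studied a moving target in a different feedback model, that of interactive learning, where the entropy of the times of the moves also enters the bounds. Their learner keeps weights on \emph{duplicates} of each concept and aggregates them to choose a query. They also analyzed, as a random walk, a learner that keeps no weights and follows its feedback. Our algorithm, which also has duplicates and random walks, removes the logarithm for bandits against an oblivious adversary. We then prove that an adaptive adversary can force a logarithm, and we identify which one.

\section{Preliminaries}
We describe the model and the previous bounds, and then recall a standard tool. We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$ throughout.

\subsection{Switching bandits}
In each round $t\in[T]$ an adversary chooses losses $\ell_t\in[0,1]^K$. At the same time the learner chooses an arm $I_t\in[K]$, possibly at random. The learner observes only $\ell_t(I_t)$. An \emph{oblivious} adversary fixes all the losses before the first round. An \emph{adaptive} adversary may let $\ell_t$ depend on $I_1,\dots,I_{t-1}$ and on its own coins. Both know the learner's algorithm.

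\begin{definition}[Switching regret~\citep{ACFS02}]
A sequence $u\in[K]^T$ \emph{switches} at round $t\ge2$ if $u_t\ne u_{t-1}$. The regret with $B$ switches is
\[
\max_{u}\ \E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(u_t)\big),
\]
where $u$ ranges over sequences with at most $B$ switches. Let $\Robl(K,T,B)$ and $\Rad(K,T,B)$ be its minimax values against oblivious and adaptive adversaries, for learners that know $K$, $T$ and $B$.
\end{definition}

For an oblivious adversary this is the expected regret against the best sequence in hindsight. For an adaptive adversary it is often called the pseudo-regret.

\begin{theorem}[\citet{ACFS02,AB10}]\label{oldupper}
For $1\le B<T$, we have $\Rad(K,T,B)=O\big(\sqrt{BKT\ln(eKT/B)}\big)$.
\end{theorem}

\begin{theorem}[\citet{ACFS02}]\label{oldlower}
For every $K\ge 2$ and $n\ge1$ there is a distribution over loss sequences of length $n$ on which every learner has expected regret at least $\frac1{20}\min\{\sqrt{Kn},n\}$ against the best fixed arm.
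\end{theorem}

Using independent copies of this distribution on $B+1$ blocks of length $\lfloor T/(B+1)\rfloor$ gives
\begin{equation}\label{blocklower}
\Robl(K,T,B)\ge\tfrac1{30}\sqrt{(B+1)KT}\qquad\text{when }(B+1)K\le T.
\end{equation}
The factor $B\ln(eKT/B)$ in Theorem~\ref{oldupper} is the cost of describing the times and destinations of the switches. Section~\ref{sec:obl} shows that the extra logarithm is unnecessary against an oblivious adversary. Sections~\ref{sec:lower} and~\ref{sec:adupper} determine how much of it is needed against an adaptive one.

\subsection{The Tsallis potential}
Fix $\eta>0$. For $G\in\mathbb{R}^m$ define
\[
\Psi(G)=\max_{p}\Big\{\langle p,G\rangle+\frac2\eta\sum_{j=1}^m\sqrt{p_j}\Big\},
\]
where $p$ ranges over probability vectors, and let $\pi(G)$ be the maximizer. This potential underlies the optimal algorithms for a fixed arm \citep{AB10,ZS21}. Directly from the definition,
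\[
\Psi(G)\ge\max_jG_j,\qquad \Psi(0)=2\sqrt m/\eta,\qquad \Psi(G+c\ind)=\Psi(G)+c .
\]
We also use the following known inequality, whose proof is included in Appendix~\ref{app:potential}.

\begin{lemma}\label{potential}
If $p=\pi(G)$ and $y\in\mathbb{R}^m$ is nonnegative, then
$\Psi(G-y)\le\Psi(G)-\langle p,y\rangle+\eta\sum_jp_j^{3/2}y_j^2$.
\end{lemma}

\section{An optimal algorithm for oblivious adversaries}\label{sec:obl}
Our main result is that the bound~\eqref{blocklower} has the right order.

\begin{theorem}\label{main}
If $(B+1)K\le T$, then Algorithm~\ref{alg} has regret at most $130\sqrt{(B+1)KT}$ against every oblivious adversary. Hence $\Robl(K,T,B)=\Theta(\sqrt{(B+1)KT})$ in this range.
\end{theorem}

\subsection{Duplicates and scouts}
The algorithm runs in epochs of at most $\tau$ rounds, and each epoch starts afresh. Its parameters are
\[
\tau=\lceil T/(B+1)\rceil,\qquad U=\sqrt{K\tau},\qquad \eta=1/\sqrt\tau,\qquad N=64K.
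\]
Note that $U\ge K\ge2$. The aim is to pay $O(U)$ for each switch. An epoch has three components, each of which controls a random third of the rounds.

The \emph{base learner} is an ordinary bandit algorithm that competes with fixed arms. It supplies the baseline for the other two components.

The second component is a bandit algorithm over $N$ \emph{duplicates}. A duplicate imitates the base learner until it is labeled with an arm, and it plays that arm afterwards. As in \citet{GMR22}, several duplicates may represent one arm, and their probabilities add up. A duplicate for every arm and every starting time would make the regret too large, since the regret of a bandit algorithm grows polynomially with its number of actions. We can afford only $O(K)$ duplicates.

The third component chooses them. Each arm has a \emph{scout}, which wakes up at random times and samples its arm for as long as the feedback favors that arm over the baseline. The scout's score is a random walk. If the walk falls below zero, the scout goes back to sleep. If it reaches $U$, the arm is \emph{promoted} and receives a new duplicate. An epoch ends early only when the scouts or the duplicates have gained enough over the baseline to pay for a restart.

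\begin{algorithm}[t]
\caption{One epoch (epochs are repeated until round $T$)}\label{alg}
\begin{algorithmic}
\STATE $L\gets0\in\mathbb{R}^K$, $G\gets0\in\mathbb{R}^N$, $V\gets0$; all scouts are asleep and all duplicates are unlabeled
\REPEAT
\STATE Let $t$ be the next round; $P_t\gets\pi(-L)$ and $Q_t\gets\pi(G)$
\STATE For each arm $i$, toss a coin with heads probability $1/U$
\STATE Wake each sleeping scout $i$ whose coin is heads, and set its score $X_i\gets0$
\STATE Draw independently $A_t\sim P_t$, $D_t\sim Q_t$, a uniform $J_t\in[K]$, and a uniform $\theta_t\in\{\mathrm{base},\mathrm{scout},\mathrm{dup}\}$
\IF{$\theta_t=\mathrm{scout}$ and scout $J_t$ is awake}
\STATE Play $J_t$
\ELSIF{$\theta_t=\mathrm{dup}$ and duplicate $D_t$ is labeled}
\STATE Play the label of $D_t$
\ELSE
\STATE Play $A_t$
\ENDIF
\STATE $L\gets L+\hat\ell_t$ and $G\gets G+\hat b_t\ind-y_t$ \COMMENT{Estimates \eqref{est1} and \eqref{est2}}
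\FOR{each awake scout $i$}
\STATE $X_i\gets X_i+\xi_t(i)$
\STATE If $X_i\ge U$, set $V\gets V+1$ and, if now $V<N$, label duplicate $V$ with $i$ \COMMENT{Promotion}
\STATE If $X_i\ge U$ or $X_i<0$, put scout $i$ to sleep
\ENDFOR
\UNTIL{$V\ge N$, or $\Psi(G)\ge64U$, or the epoch has lasted $\tau$ rounds, or $t=T$}
\end{algorithmic}
\end{algorithm}

In the notation of Algorithm~\ref{alg}, the estimates are
\begin{gather}
\hat b_t=3\cdot\ind[\theta_t=\mathrm{base}]\,\ell_t(A_t),\qquad
\hat\ell_t(i)=\frac{\ind[A_t=i]}{P_t(i)}\,\hat b_t,\qquad
\xi_t(i)=\hat b_t-3K\cdot\ind[\theta_t=\mathrm{scout},J_t=i]\,\ell_t(i),\label{est1}\\
y_t(j)=\begin{cases}
3\cdot\ind[\theta_t=\mathrm{dup},D_t=j]\,\ell_t(i)/Q_t(j)&\text{if duplicate $j$ has label $i$,}\\
\hat b_t&\text{if duplicate $j$ is unlabeled.}
\end{cases}\label{est2}
\end{gather}
The algorithm uses $\xi_t(i)$ only when scout $i$ is awake, in which case it is observable. The analysis uses it in every round. A round takes $O(K)$ operations, apart from the two one-dimensional searches that normalize $P_t$ and $Q_t$.

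Several ingredients have precedents. A scout is a cumulative sum test \citep{Page54} with random restarts. Randomly timed checks of discarded options, followed by restarts, are used by \citet{AGO19} and \citet{WL21}. Letting an inactive expert imitate another prediction is the device of specialists \citep{FSSW97,MM17}. Negative regret is used to pay for exploration by \citet{ALNS17} and \citet{QW26}.

\subsection{The cost of an epoch}
Let $\mathcal{F}_t$ be generated by all the randomness of rounds $1,\dots,t$. Let $\E_t$ denote expectation given $\mathcal{F}_{t-1}$ and the wake-up coins of round $t$. Write $b_t=\langle P_t,\ell_t\rangle$ for the baseline loss, and define
\[
c_t=b_t-\frac1K\sum_{i\text{ awake in round }t}\big(b_t-\ell_t(i)\big),\qquad d_t=\langle Q_t,\E_ty_t\rangle .
\]
The learner's expected losses in the three modes are $b_t$, $c_t$ and $d_t$, so
\begin{equation}\label{mix}
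\E_t\,\ell_t(I_t)-b_t=\tfrac13(c_t-b_t)+\tfrac13(d_t-b_t).
\end{equation}
From \eqref{est1} and \eqref{est2},
\begin{equation}\label{moments}
\E_t\hat b_t=b_t,\quad \E_t\hat\ell_t=\ell_t,\quad \E_t\xi_t(i)=b_t-\ell_t(i),\quad
\E_t\hat\ell_t(i)^2\le\frac3{P_t(i)},\quad \E_ty_t(j)^2\le\frac3{Q_t(j)} .
\end{equation}
Also $\E_ty_t(j)=\ell_t(i)$ if $j$ has label $i$. Every random set of rounds over which we sum below has the property that $\mathcal{F}_{t-1}$ determines whether $t$ belongs to it. Inside the expectation of such a sum, we may therefore replace each term by its $\E_t$-expectation.

Call an epoch \emph{successful} if it ends with $V\ge N$ or $\Psi(G)\ge64U$. In the next two lemmas we fix an epoch and condition on everything before its first round.

\begin{lemma}\label{base}
Let $s$ be the first round of the epoch, let $s'\ge s$ be a fixed round, and let $\sigma$ be the earlier of $s'$ and the last round of the epoch. For every arm $i$,
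\[
\E\sum_{t=s}^{\sigma}\big(b_t-\ell_t(i)\big)\le5U .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{potential} in each round and use $\Psi(-L)\ge-L_i$ after round $\sigma$. This gives
\[
\sum_{t=s}^\sigma\big(\langle P_t,\hat\ell_t\rangle-\hat\ell_t(i)\big)\le\frac{2\sqrt K}\eta+\eta\sum_{t=s}^\sigma\sum_jP_t(j)^{3/2}\hat\ell_t(j)^2 .
\]
By \eqref{moments} and $\sum_j\sqrt{P_t(j)}\le\sqrt K$, the right side has expectation at most $2U+3\eta\tau\sqrt K=5U$.
\end{proof}

\begin{lemma}\label{epoch}
If the epoch is successful with probability $q$, then
\[
\E\sum_{t\text{ in the epoch}}\big(\ell_t(I_t)-b_t\big)\le\frac{43-64q}{3}\,U .
\]
\end{lemma}
\begin{proof}
All sums over $t$ range over the epoch, and $V$ and $G$ denote final values.

Consider the scouts first. Let $W$ be the number of wake-ups, so that $\E W\le K\tau/U=U$. Over one waking period of scout $i$, the values $\xi_t(i)$ add up to its last score. That score is at least $U$ if the period ends in a promotion. Otherwise it is at least $-3K$, because the previous score was nonnegative and $\xi_t(i)\ge-3K$. Hence
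\[
\E\sum_t(c_t-b_t)=-\frac1K\,\E\sum_t\sum_{i\text{ awake}}\xi_t(i)\le3\,\E W-\frac UK\,\E V\le3U-\frac UK\,\E V .
\]

Next consider the duplicates. By Lemma~\ref{potential}, in round $t$ their potential increases by at most
\[
\hat b_t-\langle Q_t,y_t\rangle+\eta\sum_jQ_t(j)^{3/2}y_t(j)^2 .
\]
The $\E_t$-expectation of this is at most $b_t-d_t+3\eta\sqrt N$. Since $\sqrt{N\tau}=8U$, summing gives
\[
\E\sum_t(d_t-b_t)\le\frac{2\sqrt N}\eta+3\eta\tau\sqrt N-\E\Psi(G)=40U-\E\Psi(G).
\]

Duplicate $N$ is never labeled, so $\Psi(G)\ge G_N=0$. Thus $\frac UKV+\Psi(G)$ is always nonnegative, and it is at least $64U$ in a successful epoch. Substituting the two bounds into \eqref{mix} proves the lemma.
\end{proof}

\subsection{The cost of a switch}
We now show that an arm cannot gain much over the baseline before the epoch ends. The first step concerns one scout and a fixed sequence of increments. A path that rises far in small steps has many points that it never falls below during the rest of the rise. Waking at any one of them leads to a promotion.

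\begin{lemma}\label{ladder}
Let $\xi_1,\dots,\xi_n\le3$ be fixed real numbers, and let $Z_t=\xi_1+\dots+\xi_t$, with $Z_0=0$. Run a scout on these increments with independent wake-up coins, starting either asleep or awake with a score in $[0,U)$. Let $\rho$ be the round of its first promotion, or $\infty$ if there is none. Then
\[
\E\max_{0\le t\le\min\{\rho,n\}}Z_t\le15U .
\]
\end{lemma}
\begin{proof}
Put $M=4U+3$. For $m\ge0$, let $t_m$ be the first time at which $Z_t\ge mM$, if there is one. These times are deterministic, and $Z_{t_m}\le mM+3$.

Suppose that $t_{m+1}$ exists, so that $Z_{t_{m+1}}\ge Z_{t_m}+4U$. For each integer $0\le h\le U$, let $r_h$ be the last time in $[t_m,t_{m+1}]$ at which $Z_t\le Z_{t_m}+3h$. Then $r_h<t_{m+1}$, and
\begin{equation}\label{good}
Z_t>Z_{r_h}\ \text{ for all }t\in(r_h,t_{m+1}],\qquad Z_{t_{m+1}}-Z_{r_h}\ge U .
\end{equation}
The increments are at most $3$, so $Z_{r_h}-Z_{t_m}\in(3h-3,3h]$. The times $r_h$ are therefore distinct, and there are $\lfloor U\rfloor+1\ge U$ of them.

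Suppose that the coin of some round $r_h+1$ is heads. Whether or not it was already awake, the scout then begins that round awake and with a nonnegative score. By \eqref{good}, it stays awake until it is promoted, and this happens by round $t_{m+1}$.

The intervals $(t_m,t_{m+1}]$ are disjoint. Hence, whenever $t_m$ exists,
\[
\Pr[\rho>t_m]\le(1-1/U)^{mU}\le e^{-m}.
\]
If the maximum in the statement is at least $(m+1)M$, then $\rho\ge t_{m+1}>t_m$. Its expectation is therefore at most $M(1+\sum_{m\ge0}e^{-m})\le2.6M$. Since $U\ge2$, we have $M\le5.5U$, and the lemma follows.
\end{proof}

\begin{lemma}\label{switch}
Fix rounds $s\le s'$ and an arm $i$. Let $\sigma$ be the earlier of $s'$ and the last round of the epoch that contains $s$. Then
\[
\E\Big[\sum_{t=s}^\sigma\big(b_t-\ell_t(i)\big)\Bigm|\mathcal{F}_{s-1}\Big]\le81U .
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal{F}_{s-1}$. Let $\rho$ be the first round in $[s,\sigma]$ in which $i$ is promoted, and let $\rho=\sigma$ if there is none. We split the sum at $\rho$.

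By \eqref{moments}, the rounds $s,\dots,\rho$ contribute $\E\sum_{t=s}^\rho\xi_t(i)$. To bound this, generate each $A_t$ from $P_t$ and an independent uniform seed. Consider a virtual run in which the base learner and scout $i$ continue from round $s$ to round $T$, with the same randomness but without any restart. It agrees with the real run until the epoch ends.

In the virtual run, $L$ changes only in rounds with $\theta_t=\mathrm{base}$, in which $A_t$ is played whatever the scouts do. The losses are fixed. Hence the whole virtual sequence $\xi_s(i),\dots,\xi_T(i)$ is a function of the seeds and of the variables $\theta_t$ and $J_t$. In particular, it is independent of the wake-up coins of rounds $s,\dots,T$.

Condition on this sequence and apply Lemma~\ref{ladder}. The round $\rho$ is no later than the first virtual promotion, so $\sum_{t=s}^\rho\xi_t(i)$ is always at most the maximum in that lemma. The first part therefore contributes at most $15U$.

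If $\rho<\sigma$, then the epoch did not end in round $\rho$, so some duplicate $j$ received the label $i$ at the end of that round. Its coordinate $G_j$ was zero until then. After round $\sigma$ we thus have
\[
G_j=\sum_{t=\rho+1}^\sigma\big(\hat b_t-y_t(j)\big),
\]
and the term for round $t$ has $\E_t$-expectation $b_t-\ell_t(i)$. The epoch did not end in round $\sigma-1$ either, so $G_j\le\Psi(G)<64U$ at that point. Round $\sigma$ adds at most $3$. The second part therefore contributes at most $64U+3\le66U$.
\end{proof}

The independence of the virtual sequence from the wake-up coins is where we need the adversary to be oblivious. We can now add up the costs.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $u$ with at most $B$ switches. Divide $[T]$ into pieces, starting a new piece at the first round of each epoch and at each switch of $u$. For the $r$-th epoch define
\[
\Gamma_r=\sum_{t\text{ in epoch }r}\big(\ell_t(I_t)-b_t\big)+\sum_{t\text{ in the first piece of epoch }r}\big(b_t-\ell_t(u_t)\big).
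\]
The regret against $u$ is the expectation of $\sum_r\Gamma_r$ plus the sum of $b_t-\ell_t(u_t)$ over the remaining pieces.

Condition on the past at the start of epoch $r$, and let $q$ be its probability of success. Lemmas~\ref{base} and~\ref{epoch} bound the conditional expectation of $\Gamma_r$ by
\[
\frac{43-64q}3\,U+5U\le\frac{64}3\,(1-q)\,U .
\]
So $\E\sum_r\Gamma_r$ is at most $\frac{64}3U$ times the expected number of unsuccessful epochs. An unsuccessful epoch either lasts $\tau$ rounds or ends in round $T$. There are therefore at most $\lceil T/\tau\rceil\le B+1$ of them.

Each remaining piece begins at a switch $s$ of $u$ that is not the first round of an epoch. This condition on $s$ is determined by $\mathcal{F}_{s-1}$. Apply Lemma~\ref{switch} with $i=u_s$, taking $s'$ to be the last round before the next switch, or $T$ if there is none. Each of the at most $B$ switches then contributes at most $81U$.

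The total is at most $103(B+1)U$. Since $T/(B+1)\ge2$, we have $\tau\le\frac32T/(B+1)$, and the total is at most $130\sqrt{(B+1)KT}$. The matching lower bound is \eqref{blocklower}.
\end{proof}

The theorem also covers the piecewise-stationary stochastic model \citep{GM11,AGO19} when the number of changes is known.

\begin{corollary}
Suppose that the loss vectors are independent across rounds and that their mean changes at most $B$ times, where $(B+1)K\le T$. Then Algorithm~\ref{alg} has expected regret at most $130\sqrt{(B+1)KT}$ against playing an arm of least mean loss in every round.
\end{corollary}
\begin{proof}
Such arms can be chosen to form a fixed sequence with at most $B$ switches. Condition on all the losses and apply Theorem~\ref{main}.
\end{proof}

\section{Regret lower bound for adaptive adversaries}\label{sec:lower}
An adaptive adversary can defeat a scout by favoring its arm only while the scout appears to be asleep. In this section we show that no algorithm attains the bound of Theorem~\ref{main} against such an adversary.

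\begin{theorem}\label{lower}
If $B\ge1$ and $BK\le T$, then $\Rad(K,T,B)\ge2^{-17}\sqrt{BKT\ln(eT/(BK))}$.
\end{theorem}

As in the lower bound of \citet{GMR22}, we make the time of a move part of what the learner must search for. Our adversary sets the gap of each arm inversely proportional to the probability that it is played. Sampling an arm more heavily then does not reveal a change any more cheaply. The change of measure is in the spirit of lower bounds for change detection \citep{Lorden71}. \citet{MZ21} used an adaptive adversary for a different purpose, to show that one learner cannot be optimal for all $B$ at once.

Fix a learner, and let $p_t$ be the conditional law of $I_t$ given the arms played and the losses observed before round $t$. The adversaries below use only this history and their own coins. So $p_t$ is the same function of the history for all of them, and they can compute it.

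Consider a block of $n$ rounds, numbered $1,\dots,n$. Let $k=K-1$, assume $n\ge k$, and put
\[
m=\frac nk,\qquad x=2^{-13}\sqrt{\frac{\ln(em)}m},\qquad\delta=\frac xk,\qquad
\Delta_t(i)=\frac{\delta}{\max\{p_t(i),4\delta\}}\quad(i\in[k]).
\]
Then $\Delta_t(i)\le\frac14$ and $p_t(i)\Delta_t(i)\le\delta$. Arm $K$ always has loss $\frac12$, and the other arms have Bernoulli losses.

In the \emph{null environment}, each arm $i\in[k]$ has mean $\frac12+\Delta_t(i)$, and the benchmark plays arm $K$ throughout. \emph{Environment $(i,s)$}, for $i\in[k]$ and $s\in[n]$, is the same except that from round $s$ on, arm $i$ has mean $\frac12-\Delta_t(i)$ and the benchmark plays $i$. The benchmark always plays an arm of least mean, so the expected regret is nonnegative in every environment.

\begin{lemma}\label{block}
Choose the null environment with probability $\frac12$, and otherwise choose $(i,s)$ uniformly. Then the expected regret in the block is at least $xn/4=2^{-15}\sqrt{kn\ln(en/k)}$.
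\end{lemma}
\begin{proof}
We define two laws for a uniform pair $(i,s)$ together with the observed history. Under $\mathbb{P}$ the history is generated by environment $(i,s)$. Under $\mathbb{Q}$ it is generated by the null environment, independently of the pair. Let $F$ be the event $p_s(i)<4\delta$. It depends only on the pair and the rounds before $s$, so $\mathbb{P}(F)=\mathbb{Q}(F)$.

In the null environment the regret is $\E\sum_{t,j}p_t(j)\Delta_t(j)$. Each term with $p_t(j)\ge4\delta$ equals $\delta$, so this regret is at least $\delta kn(1-\mathbb{Q}(F))$. If $\mathbb{Q}(F)\le\frac12$, it is at least $xn/2$ and we are done. Assume from now on that $\mathbb{P}(F)>\frac12$.

Define
\[
Y=\sum_{t=s}^n\Delta_t(i),\qquad E=F\cap\{Y\le8xn\}.
\]
Fix $i$ and the history, and suppose that $E$ holds for $r$ values of $s$. Each of them has $\Delta_s(i)=\frac14$, so the earliest has $Y\ge r/4$. Hence $r\le32xn$, and $\mathbb{Q}(E)\le32x$.

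To transfer this bound to $\mathbb{P}$, truncate the history. Keep round $t$ if $t<s$ or $\sum_{t'=s}^t\Delta_{t'}(i)\le8xn$. Whether round $t$ is kept is determined by the pair and the earlier rounds. All rounds are kept exactly when $Y\le8xn$, so the pair and the truncated history determine $E$.

For $\Delta\le\frac14$, the relative entropy between Bernoulli laws with means $\frac12-\Delta$ and $\frac12+\Delta$ is at most $4\Delta^2/(\frac14-\Delta^2)\le22\Delta^2$. By the chain rule, the relative entropy $\kappa$ of the truncated $\mathbb{P}$ with respect to the truncated $\mathbb{Q}$ satisfies
\[
\kappa\le22\,\E_{\mathbb{P}}\sum_{\text{kept }t\ge s}p_t(i)\Delta_t(i)^2\le22\,\delta\cdot8xn=176\cdot2^{-26}\ln(em).
\]
Data processing gives $\kappa\ge\mathbb{P}(E)\ln\frac1{32x}-\ln2$. Since $\ln(em)\le\min\{m,2\sqrt m\}$, we also have
\[
\ln\frac1{32x}=8\ln2+\frac12\ln\frac m{\ln(em)}\ge\max\Big\{8\ln2,\ \frac14\ln(em)\Big\}.
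\]
It follows that $\mathbb{P}(E)\le704\cdot2^{-26}+\frac18\le\frac14$. Therefore $\mathbb{P}(Y>8xn)\ge\mathbb{P}(F)-\mathbb{P}(E)\ge\frac14$, and $\E_{\mathbb{P}}Y\ge2xn$.

In environment $(i,s)$, every arm other than $i$ has mean at least $\frac12$. So each round $t\ge s$ has conditional expected regret at least $(1-p_t(i))\Delta_t(i)\ge\Delta_t(i)-\delta$. The expected regret under $\mathbb{P}$ is thus at least $2xn-\delta n\ge xn$, which suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Use $M=\lceil B/2\rceil$ blocks of $n=\lfloor T/M\rfloor\ge K$ rounds each. In any leftover rounds all arms have loss $\frac12$ and the benchmark does not move. Choose the environments of the blocks independently, as in Lemma~\ref{block}. The benchmark switches at most once inside each block and once between consecutive blocks, so at most $2M-1\le B$ times.

The environment of a block is independent of the earlier history, so Lemma~\ref{block} applies conditionally on that history. The total expected regret is at least $2^{-15}M\sqrt{kn\ln(en/k)}$. Some fixed choice of the environments attains this value, and that choice also fixes the benchmark sequence.

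Finally, $M\ge B/2$, $Mn\ge T/2$ and $k\ge K/2$. Since $T/B\ge K$, we have $n/k\ge(T/B-1)/(K-1)\ge T/(BK)$. Substituting these bounds proves the theorem.
\end{proof}

\section{A matching algorithm for adaptive adversaries}\label{sec:adupper}
Theorems~\ref{oldupper} and~\ref{lower} match when $T/B\ge K^{1+\varepsilon}$ for a fixed $\varepsilon>0$. To cover the remaining range we improve the upper bound. We use mirror descent on a clipped simplex, a method that goes back to \citet{HW01}. Our regularizer behaves like the entropy below $1/K$ and like a logarithmic barrier above it.

Put
\[
\Lambda=\ln\frac{eT}{BK},\qquad\gamma=\sqrt{\frac B{KT}},\qquad\beta=2\sqrt{\frac{B\Lambda}{KT}},\qquad
\psi(z)=z\ln z-\Big(z+\frac1K\Big)\ln\Big(z+\frac1K\Big).
\]
Then $\psi'(z)=-\ln(1+\frac1{Kz})$ and $\psi''(z)=\frac1{z(1+Kz)}$. Let $\mathcal{D}$ be the Bregman divergence of $\Phi(p)=\sum_i\psi(p(i))$. Let $\Omega$ be the set of probability vectors whose entries are all at least $\gamma$. It is nonempty when $BK\le T$.

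\begin{algorithm}[h]
\caption{Clipped mirror descent}\label{alg2}
\begin{algorithmic}
\STATE $p_1\gets$ the uniform distribution on $[K]$
\FOR{$1\le t\le T$}
\STATE Play $I_t\sim p_t$ and set $g_t(i)\gets\ind[I_t=i]\,\ell_t(i)/p_t(i)$ for each $i$
\STATE $p_{t+1}\gets\arg\min_{p\in\Omega}\ \beta\langle p,g_t\rangle+\mathcal{D}(p,p_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{adupper}
If $B\ge1$ and $BK\le T$, then Algorithm~\ref{alg2} has regret at most $5\sqrt{BKT\Lambda}$ against every adaptive adversary. Hence, in this range,
\[
\Rad(K,T,B)=\Theta\Big(\sqrt{BKT\ln\big(eT/(BK)\big)}\Big).
\]
\end{theorem}

We need the usual one-step inequality, which is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{step}
For every $v\in\Omega$,
\[
\langle p_t-v,g_t\rangle\le\frac{\mathcal{D}(v,p_t)-\mathcal{D}(v,p_{t+1})}\beta+\frac\beta2\sum_ip_t(i)\big(1+Kp_t(i)\big)g_t(i)^2 .
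\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{adupper}]
On $[\gamma,1]$ the derivative $\psi'$ takes values in $[-\Lambda,0]$, because $1+\sqrt{T/(BK)}\le eT/(BK)$. Hence, for all $v,p\in\Omega$,
\[
\mathcal{D}(v,p)\le\langle\nabla\Phi(v)-\nabla\Phi(p),v-p\rangle\le\Lambda\|v-p\|_1\le2\Lambda .
\]
Given the past and $\ell_t$, the estimate $g_t$ has mean $\ell_t$. The last term in Lemma~\ref{step} has conditional expectation at most $\frac\beta2\sum_i(1+Kp_t(i))=\beta K$.

Consider an interval of $n$ rounds on which the benchmark plays arm $i$, and take $v=(1-K\gamma)e_i+\gamma\ind$. Then $\langle v,\ell_t\rangle\le\ell_t(i)+K\gamma$. Summing Lemma~\ref{step} over the interval bounds its expected regret by $2\Lambda/\beta+(\beta K+K\gamma)n$. There are at most $B+1\le2B$ intervals, so the regret is at most
\[
\frac{4B\Lambda}\beta+\beta KT+K\gamma T=4\sqrt{BKT\Lambda}+\sqrt{BKT}\le5\sqrt{BKT\Lambda}.
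\]
The matching lower bound is Theorem~\ref{lower}.
\end{proof}

For larger $B$ than Theorems~\ref{main} and~\ref{adupper} allow, both minimax values are $\Theta(T)$, by \eqref{blocklower}, Theorem~\ref{oldlower} and monotonicity in $B$. The two rates are therefore determined for all $K\ge2$, $T\ge1$ and $B\ge1$.

Our lower bound also applies if the benchmark is chosen after the losses of the adaptive adversary are realized. We do not claim the upper bound of Theorem~\ref{adupper} for that stronger notion of regret. Both algorithms use the value of $B$, and we have not addressed the case in which it is unknown.

\appendix

\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{potential}}\label{app:potential}
\begin{proof}
The maximizer $p=\pi(G)$ has positive entries, since the square root has infinite slope at zero. So there is a number $\lambda$ with $G_j=\lambda-1/(\eta\sqrt{p_j})$ for every $j$, and $\Psi(G)=\lambda+\sum_j\sqrt{p_j}/\eta$. Put $z_j=\eta\sqrt{p_j}\,y_j\ge0$. For any probability vector $q$,
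\begin{align*}
\langle q,G-y\rangle+\frac2\eta\sum_j\sqrt{q_j}
&=\lambda+\frac1\eta\sum_j\Big(2\sqrt{q_j}-q_j\,\frac{1+z_j}{\sqrt{p_j}}\Big)\\
&\le\lambda+\frac1\eta\sum_j\frac{\sqrt{p_j}}{1+z_j}\\
&\le\lambda+\frac1\eta\sum_j\sqrt{p_j}\,(1-z_j+z_j^2).
\end{align*}
The first inequality uses $2\sqrt q-aq\le1/a$ for $a>0$. The last line equals $\Psi(G)-\langle p,y\rangle+\eta\sum_jp_j^{3/2}y_j^2$. Maximizing over $q$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{step}}\label{app:step}
\begin{proof}
The optimality of $p_{t+1}$ gives $\langle\beta g_t+\nabla\Phi(p_{t+1})-\nabla\Phi(p_t),\,v-p_{t+1}\rangle\ge0$. By the three-point identity for Bregman divergences, this is equivalent to
\[
\beta\langle p_t-v,g_t\rangle\le\mathcal{D}(v,p_t)-\mathcal{D}(v,p_{t+1})+\Big[\beta\langle p_t-p_{t+1},g_t\rangle-\mathcal{D}(p_{t+1},p_t)\Big].
\]
The bracket is a sum over coordinates. Let $w=p_t(i)-p_{t+1}(i)$. If $w\le0$, the term of coordinate $i$ is nonpositive, because $g_t(i)\ge0$. If $w>0$, then $\psi''\ge\psi''(p_t(i))$ on $[p_{t+1}(i),p_t(i)]$, because $\psi''$ is decreasing. The term is then at most
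\[
\beta g_t(i)\,w-\tfrac12\psi''(p_t(i))\,w^2\le\frac{\beta^2g_t(i)^2}{2\psi''(p_t(i))}=\frac{\beta^2}2\,p_t(i)\big(1+Kp_t(i)\big)g_t(i)^2 .
\]
Summing over $i$ and dividing by $\beta$ proves the lemma.
\end{proof}

\end{document}
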